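# DECOMPOSITION WITHIN A CONSTANT FACTOR OF UNDISCOUNTED REPLENISHMENT MODELS WITH SUBMODULAR SETUP COSTS

Claude

*Autonomous unpublished manuscript*

We consider a continuous review inventory system with $n$ items, independent compound Poisson demands, fixed lead times, linear holding and backlogging costs, and an arbitrary nondecreasing submodular joint setup cost. We prove that some policy under which every item observes only *its own demands and the time* has an average cost within an absolute constant factor of the minimum over all policies. The factor does not depend on the number of items, the setup cost function, the demand distributions or the ratios of backlogging to holding costs. As a consequence, the minimal average cost is determined, up to a constant factor, by $n$ single-item models with "special" replenishment opportunities at multiples of powers of two. Examples show that no constant factor is possible if the opportunities form a Poisson process, as in the classical decomposition, or if each item is offered a bounded number of periods. The constant is large, and we do not give an efficient algorithm for finding the policy.

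## 1. Introduction

This paper concerns a decision process on the denumerable state space $\mathbb Z^n$. The state lists the inventory positions of the items in $N=\{1,\dots,n\}$. At any time a set $A\subseteq N$ may be replenished at a joint setup cost $f(A)$. The minimal average cost per unit time is denoted by $g^*$.

Since the state space grows exponentially with $n$, Silver [20] and Federgruen, Groenevelt and Tijms [7] replace the process by $n$ single-item models. In each of them the item can order at the full setup cost, or at a reduced cost when a special opportunity arises. The opportunities form a Poisson process, which stands in for the orders of the other items. This single-item model is one of the two examples motivating the theory of Federgruen, Schweitzer and Tijms [9]. They show that its optimality equation has a solution and that an optimal stationary policy exists. Zheng [23] determines the form of that policy.

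These results leave open how much the single-item models reveal about the system they replace. We show that, with suitably chosen opportunities, they determine $g^*$ up to an absolute constant $C$:

$$g^*\le \sum_{w}\frac{K(w)}{w}+\sum_{i\in N}g_i\le Cg^*. \tag{1}$$

Here $w$ runs through finitely many powers of two. At each multiple of $w$ a fixed charge $K(w)$ is paid, and item $i$ may order at a special price $k_i(w)$. The charges and prices together cover the true setup costs, and $g_i$ is the minimal average cost of item $i$ at these prices. We assume independent compound Poisson demands, linear holding and backlogging costs, and a nondecreasing submodular $f$.

EXAMPLE 1. Every order incurs a major setup cost, and every item in it a minor one. This is the cost structure of [7], [9] and [20]. Appendix 2 shows that (1) already fails here if the opportunities are Poisson.

EXAMPLE 2. Each item needs a set of resources, such as a supplier, a vehicle and a dock, and an order pays once for every resource it uses. A resource that is shared by many items can be engaged often. An item whose stock is running out should therefore pass through a sequence of increasingly frequent and increasingly expensive opportunities. Appendix 1 shows that the length of this sequence cannot be bounded in advance.

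For constant deterministic demands, power-of-two policies are within a few percent of optimal (Roundy [19]), and this remains true for submodular setup costs (Federgruen and Zheng [10]; Federgruen, Queyranne and Zheng [8]). Our theorem is a stochastic counterpart of the latter result, with a far larger constant. For deterministic demands that vary over time, see Bosman and Olver [5] and Levi, Perakis and Zhang [17].

With random demands, most work has dealt with Example 1. It includes the can-order policies of Balintfy [4], which need not be optimal (Ignall [16]), the periodic policies and lower bounds of Atkins and Iyogun [3] and Viswanathan [21], and the numerical method of Ata, van Eekelen and Zhong [2]. Hu [15] obtains constant guarantees for one-warehouse multi-retailer systems.

The closest published result known to us is that of Mari, Pawłowski, Ren and Sankowski [18]. They give an algorithm with a constant ratio, even against a clairvoyant schedule, for Poisson requests with linear delay costs and setup costs given by a tree. Their model has no stock.

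Passing to our model raises two difficulties. First, a general submodular function has no resources to which costs can be assigned, so lower bounds obtained at different time scales are hard to add. Second, when backlogs are much dearer than stock, the safety stocks are governed by very rare surges of demand, and an optimal policy may react to a surge in a way that depends on all the other items.

We meet the first difficulty in §3 with a lower bound on the setup costs of any policy that responds to independent events. We meet the second in §4 by constructing, for each item, a surge that accelerates just enough to outrun the policy. Every acceleration reveals an event to which the policy responds, and these responses pay for the opportunities that we offer. Notation is given in §2, and the main theorem is proved in §5.

## 2. Preliminaries and notation

Write $f(A\mid B)=f(A\cup B)-f(B)$.

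ASSUMPTION 1. *The function $f$ is nondecreasing, with $f(\emptyset)=0<f(N)$. It is submodular, that is, $f(A\mid B)$ is nonincreasing in $B$.*

ASSUMPTION 2. (a) *For item $i$, demands of size $x=1,2,\dots$ arrive in a Poisson process of rate $\nu_i(x)$, where $0<\sum_x x\nu_i(x)<\infty$. All these processes are independent.*

(b) *While the inventory position of item $i$ is $y$, costs accrue at rate*

$$G_i(y)=EH_i(y-\Lambda_i),\qquad H_i(y)=h_iy^++p_iy^-,$$

*where $h_i,p_i>0$ and $\Lambda_i$ is the demand during the item's fixed lead time.*

A policy may randomize, use the whole history and order at any time, but it may not anticipate demands. We define $g^*$ as the infimum, over all policies and initial positions, of the *lower* limit of the expected average cost. The policies that we construct are evaluated by the *upper* limit, as in the strong criterion of [9]. We have $g^*>0$, because some item has $f(\{i\})>0$ and $G_i$ vanishes at no more than one position. The letter $C$ denotes absolute constants, which may change from line to line.

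A *period* is a number $2^j$ with $j\in\mathbb Z$. A *separable power-of-two policy* uses a finite set of periods, the largest being $\bar w$. Item $i$ has an order-up-to level $S_i$ and a cutoff that divides its demand sizes into *small* and *large* ones, a device known from single-item models [14]. It also has a control limit $c_i(w)\in[0,\infty]$ for each period $w$, and a period $w_i(x)$ for each large size $x$. At a multiple of $w$, the item makes a *$w$-call* if

(i) its small demands since its last order total more than $c_i(w)$; or

(ii) since its last order it has had a large demand $x$ with $w_i(x)=w$; or

(iii) $w=\bar w$.

Every calling item is ordered up to its level $S_i$. With unit demands this is simply a can-order rule with one can-order point for each period.

A *tariff* consists of a finite set of periods, charges $K(w)\ge0$ and prices $k_i(w)\in[0,\infty]$ such that

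$$f(A)\le K(w)+\sum_{i\in A}k_i(w)\qquad\text{for all }A\subseteq N\text{ and all }w. \tag{2}$$

In the associated single-item model, item $i$ may order at any time at the normal price $f(\{i\})$, and at multiples of $w$ at the special price $k_i(w)$. Let $g_i$ be the infimum of its average cost in this model. The *value* of the tariff is the middle expression in (1).

If single-item policies are run side by side, then by (2) and the subadditivity of $f$ their payments and the fixed charges cover the true setup costs. Hence the first inequality in (1) holds for every tariff.

For $z\in[0,\infty)^N$, let the random set $R(z)$ contain each $i$ independently with probability $\min(z_i,1)$, and put $F(z)=Ef(R(z))$. This is the multilinear extension of $f$. The following facts about it are standard (cf. [1], [6]).

LEMMA 1. (a) *$F$ is nondecreasing and subadditive.*

(b) *Let $z\in[0,1]^N$ and $k_i=Ef(i\mid R(z)\setminus\{i\})$. Then $f(A)\le F(z)+\sum_{i\in A}k_i$ for all $A$, and $\sum_iz_ik_i\le F(z)$.*

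PROOF. On the unit cube $k_i=\partial F/\partial z_i$, and this derivative is nonnegative and nonincreasing in $z$. Integration along segments gives $\sum_i z_ik_i\le F(z)$. It also gives $F(y+z)-F(y)\le F(z)$ whenever $y+z$ lies in the cube. For general $y$ and $z$, first reduce them until their sum is $\min(y+z,1)$. Finally, take expectations in $f(A)\le f(R)+\sum_{i\in A}f(i\mid R\setminus\{i\})$. ∎

We next turn a good policy into a stationary process. Choose a policy, initial positions and a horizon $t^*$ such that $f(N)$ plus the expected cost on $[0,t^*]$ is less than $2g^*t^*$. Cover the real line with independent copies of this finite-horizon process. At the start of each copy, record an order of all items, which resets their positions, if necessary downward. Then shift time by an independent amount that is uniform on $[0,t^*]$.

We call the result the *reference system*. Its demands, orders and positions are jointly stationary. Demands after any time $t$ are independent of the history $\mathcal F_t$. Between two orders of an item, its position falls exactly by its demand.

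Let $\kappa$ be the mean setup cost per unit time of the reference system. Choose numbers $\Gamma_i>0$, each at least the mean of $G_i$ in this system, such that

$$\kappa+\sum_i\Gamma_i\le 2g^*. \tag{3}$$

Let $Y_i(t)$ be the position of item $i$ minus $E\Lambda_i$. Jensen's inequality gives the first of the following statements, and the second is immediate:

$$EH_i(Y_i(0))\le\Gamma_i,\qquad G_i(y_i)\le\Gamma_i\ \text{ for some integer }y_i. \tag{4}$$

## 3. A lower bound for the setup costs

A *stream* is the process of those demands for one item whose sizes lie in a given set. A *test* consists of a stream, a period $w$ called its *window*, a *weight* $\varepsilon\in(0,1]$, and a $[0,1]$-valued function $\phi$ of the path of the stream with $E\phi\le\varepsilon$. The test has *quality* $\gamma\in(0,1]$ if, in the reference system,

$$E[\phi\,;\ \text{the item is ordered during }(0,w]]\ge\gamma\varepsilon .$$

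Thus a test describes a possibly randomized event to which the reference system responds, within the window, at least a fraction $\gamma$ of the time. The system may choose to respond only when it is cheap to do so. We show that responding every time is nevertheless affordable.

Let $\mathcal E$ be a finite family of tests, ordered so that the windows $w_e$ are nondecreasing. Extend $f$ to subsets of $\mathcal E$ by applying it to the items involved. The extension is again nondecreasing and submodular. Put $r_e=\varepsilon_e/w_e$ and $\mathcal E_w=\{e:w_e=w\}$.

Let the random set $\Pi(t)$ contain each $e$ independently with probability $1-\exp(-r_et)$, and let $\Pi_e(t)$ be the part of it that precedes $e$. The union of independent copies of $\Pi(t)$ and $\Pi(t')$ is distributed as $\Pi(t+t')$. For $s>0$ define

$$J(s)=\sum_w\frac{Ef(\Pi(sw)\cap\mathcal E_w)}{w},\qquad L(s)=\sum_e r_e\,Ef(e\mid\Pi_e(sw_e)).$$

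LEMMA 2. $J(s)\le3sL(s)$.

PROOF. Put $\Delta(A,B)=f(A)-f(A\mid B)$, the analogue for $f$ of mutual information (cf. [12]). It is symmetric, nonnegative, and nondecreasing in each argument.

For every period $w$ let $V_w=\Pi(sw)\cap\{e:w_e\le w\}$. Split this set into the independent parts $R_w=V_w\cap\mathcal E_w$ and $V_w^-=V_w\setminus\mathcal E_w$. With $V_w'$ an independent copy of $V_w$, put

$$v_w=Ef(V_w),\qquad a_w=Ef(R_w\mid V_w^-),\qquad\Delta_w=E\Delta(V_w,V_w').$$

Since $V_w^-$ is distributed as $V_{w/2}\cup V'_{w/2}$, we have $v_w=a_w+2v_{w/2}-\Delta_{w/2}$. Divide by $w$ and sum over $w$. The terms $v_w/w$ telescope, they are nonnegative, and they vanish for small $w$. Therefore

$$\sum_w\Delta_w/w\le2\sum_wa_w/w.$$

The independent sets $R_w$ and $V_w^-$ can be realized as subsets of $V_w$ and $V_w'$ respectively. Hence

$$Ef(R_w)=a_w+E\Delta(R_w,V_w^-)\le a_w+\Delta_w,$$

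and so $J(s)\le3\sum_wa_w/w$. Finally, adding the elements of $R_w$ one at a time gives

$$a_w\le\sum_{e\in\mathcal E_w}sw\,r_e\,Ef(e\mid\Pi_e(sw)).\qquad∎$$

The next proof compares a marginal cost with its values on several independent samples. Related uses of independent samples appear in [11] and [13].

THEOREM 1. *Let Assumptions 1–2 hold. Consider finitely many tests of quality $\gamma$ with pairwise disjoint streams, at most one for each item and window. Let $\varepsilon_i(w)$ be the weight of the test with item $i$ and window $w$, or zero if there is none. Then*

$$\sum_w\frac{F(\varepsilon(w))}{w}\le C\gamma^{-3}\kappa .$$

PROOF. Choose $\beta_e\ge 0$ such that

$$P\{f(e\mid\Pi_e(w_e))<\beta_e\}\le\gamma/2\le P\{f(e\mid\Pi_e(w_e))\le\beta_e\}. \tag{5}$$

(I) We first show that

$$\kappa\ge\frac\gamma4\sum_er_e\beta_e. \tag{6}$$

Toss one fair coin for each test. For every interval $Q=(jw_e,(j+1)w_e]$ draw an independent uniform variable on $[0,1]$. Say that $e$ *fires in $Q$* if its coin shows heads and this variable is below the value of $\phi_e$, evaluated with the time origin moved to $jw_e$. The firings of different tests are independent, because their streams are disjoint.

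Let $V_e(Q)$ be the set of tests preceding $e$ that fire in some subinterval of $Q$. A test $e'$ belongs to this set with probability at most

$$\tfrac12\min(1,r_{e'}w_e)\le1-\exp(-r_{e'}w_e).$$

So $V_e(Q)$ can be realized as a subset of $\Pi_e(w_e)$. By (5) and submodularity, $f(e\mid V_e(Q))<\beta_e$ with probability at most $\gamma/2$. This event is independent of the firing of $e$.

Call the pair $(e,Q)$ *successful* if $e$ fires in $Q$, its item is ordered during $Q$, and $f(e\mid V_e(Q))\ge\beta_e$. By stationarity this has probability at least

$$\gamma\varepsilon_e/2-(\varepsilon_e/2)(\gamma/2)=\gamma\varepsilon_e/4.$$

Assign each successful pair to the first order of its item in $Q$. An order receives at most one pair from each test. If it receives $(e',Q')$ and $(e,Q)$, where $e'$ precedes $e$, then the two dyadic intervals intersect. Hence $Q'\subseteq Q$ and $e'\in V_e(Q)$. Adding the assigned tests one at a time shows that the cost of the order is at least the sum of their $\beta_e$. Taking expectations over the interval $(0,\max_ew_e]$ gives (6).

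(II) Let $s\ge2$ be an integer, and write $\Pi_e(sw_e)$ as the union of $s$ independent copies of $\Pi_e(w_e)$. If the marginal cost of $e$ is at most $\beta_e$ on one of the last $s-1$ copies, the same holds on the union. In every case the marginal cost on the union is at most that on the first copy. Hence, by (5),

$$L(s)\le\sum_er_e\beta_e+(1-\gamma/2)^{s-1}L(1).$$

Next, $1-\exp(-\varepsilon_e)\ge\varepsilon_e/2$. Adding the elements of $\Pi(w)\cap\mathcal E_w$ one at a time, and using submodularity, therefore gives $L(1)\le2J(1)$. With Lemma 2 and (6) we obtain

$$J(1)\le J(s)\le12s\kappa/\gamma+6s(1-\gamma/2)^{s-1}J(1).$$

Take $s=\lceil200\gamma^{-2}\rceil$. Since $(1-\gamma/2)^{s-1}\le8/((s-1)\gamma)^2$, the coefficient of $J(1)$ on the right is at most $1/2$. Thus $J(1)\le24s\kappa/\gamma$. By Lemma 1(a), the sum in the theorem is at most $2J(1)$. ∎

## 4. The single-item analysis

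Throughout this section we fix an item and omit its index. Put

$$a=\frac{16\Gamma}{\min(h,p)},\qquad\eta=\frac{\Gamma}{pa}.$$

By (4),

$$P\{|Y(0)|>a\}\le1/16,\qquad P\{Y(0)<-a\}\le\eta. \tag{7}$$

A demand is *small* if its size is at most $2a$, and *large* otherwise. We ignore sizes with $\nu(x)=0$. The large demands are the easier case.

LEMMA 3. *Periods $w(x)$, bounded away from zero, can be assigned to the large sizes so that:*

(a) $p\sum_{x>2a}x\nu(x)w(x)\le34\Gamma$;

(b) *if the stream of sizes with $w(x)=w$ has rate $r>0$, it carries a test with window $w$, weight $\frac12\min(rw,1)$ and quality $1/4$.*

PROOF. Call a large demand *good* if $Y\le a$ just before it. Its *delay* $\zeta\ge0$ is the time until the next order of the item, and it is *pending* during that time. Let $P_x$ and $E_x$ refer to a typical demand of size $x$, that is, to its Palm distribution. Poisson arrivals see time averages [22], so $P_x\{\text{good}\}\ge15/16$.

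Suppose that the pending good demands have total size $\Sigma>0$. Looking back to the earliest of them gives $Y\le a-\Sigma\le-\Sigma/2$. By Little's formula and (4),

$$\sum_{x>2a}x\nu(x)E_x[\zeta;\text{good}]\le2EY(0)^-\le2\Gamma/p.$$

Let $w(x)$ be the least period that is at least

$$8E_x[\zeta;\text{good}]+\frac{\Gamma}{p\sum_yy\nu(y)}.$$

Then (a) holds. By Markov's inequality, $P_x\{\zeta\le w(x)/2\}\ge15/16-1/4\ge1/2$.

For (b), put $u=\min(w/2,1/(2r))$ and $\varepsilon=ru\le1/2$. Let $\xi$ count the demands of the stream in $(0,u]$, and let $\phi$ be the indicator of $\{\xi\ge1\}$. The expected number of these demands with delay at most $w/2$ is at least $\varepsilon/2$. Hence there is at least one with probability at least

$$\varepsilon/2-E(\xi-1)^+\ge\varepsilon/2-\varepsilon^2/2\ge\varepsilon/4.\qquad∎$$

Now suppose that small demands occur. Until the end of this section, except in the statement of Theorem 2, we measure stock in units of $a$. We measure time in units of a period $T$, chosen so that the mean small demand per unit time is some $\mu\in(1/2,1]$. Small sizes then lie in $(0,2]$.

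Let $D(t)$ be the total small demand in $(0,t]$. Let $\tau$ be the time of the first order of the item after time $0$ in the reference system. If $\tau>32$, then $Y(0)-Y(32)\ge D(32)$. The variable $D(32)$ has mean above $16$ and variance at most twice its mean, so $P\{D(32)\le2\}\le1/4$ by Chebyshev's inequality. Together with (7) this gives

$$P\{\tau\le32\}\ge1/2. \tag{8}$$

Let $\bar\nu(x)$ be the rate of small demands of size at least $x$. Then $Ee^{\theta D(t)}=e^{t\psi(\theta)}$, where

$$\psi(\theta)=\theta\int_0^2e^{\theta x}\bar\nu(x)\,dx,\qquad\mu=\int_0^2\bar\nu(x)\,dx.$$

For $l=1,2,\dots$ define $\theta_l>0$ by $\psi(\theta_l)=2^l\mu\theta_l$. These numbers increase with $l$, and

$$2^l\le e^{2\theta_l}. \tag{9}$$

The next lemma produces demand at speed $16^l$, using one size threshold only. The logarithmic cost in probability is of order $\theta_l$ per unit of demand.

LEMMA 4. *For each $l$ there is $b_l\in[1/(2\theta_l),2]$ such that, with $s_l=16^{-l}b_l$ and $\pi_l=1-\exp(-s_l\bar\nu(b_l))$,*

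$$l\le11\theta_lb_l,\qquad\pi_l\ge e^{-32\theta_lb_l},\qquad s_l\ge e^{-10\theta_l}.$$

PROOF. Write $\theta=\theta_l$. We have

$$\int_{1/(2\theta)}^2e^{\theta x}\bar\nu(x)\,dx\ge(2^l-e^{1/2})\mu>\frac{2^l}{12}>2^{l-3}e^{-1/2}\ge2^{l-4}\int_{1/(2\theta)}^\infty\frac{e^{-\theta x}}{x}\,dx.$$

Hence some $b\in[1/(2\theta),2]$ satisfies $b\bar\nu(b)\ge2^{l-4}e^{-2\theta b}$. Take $b_l=b$.

Since $b\bar\nu(b)\le\mu\le1$ and $\theta b\ge1/2$, we get $l\le4+2\theta b/\log2\le11\theta b$. Next,

$$\pi_l\ge\tfrac12s_l\bar\nu(b)\ge2^{-3l-5}e^{-2\theta b}\ge e^{-32\theta b}.$$

Finally, $s_l\ge16^{-l}/(2\theta)\ge e^{-10\theta}$ by (9). ∎

A *word* $v$ is a finite sequence of positive integers, called *levels*, and it describes a surge of demand. For the empty word, $\sigma_v=0$ and $A_v$ is the sure event. If $vl$ denotes $v$ followed by $l$, let $\sigma_{vl}$ be the time of the first small demand of size at least $b_l$ after $\sigma_v$, and put

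$$A_{vl}=A_v\cap\{\sigma_{vl}-\sigma_v\le s_l\}.$$

Let $d(v)$ be the sum of $b_l$ over the letters of $v$. On $A_v$ we have $D(\sigma_v)\ge d(v)$ and $\sigma_v\le d(v)/16$.

By the strong Markov property of the demands, $P(A_{vl})=P(A_v)\pi_l$. For the same reason, if $v'$ extends $v$, then

$$P(B\mid A_{v'})=P(B\mid A_v)\qquad\text{for }B\in\mathcal F_{\sigma_v}. \tag{10}$$

Put $q(v,l)=P\{\tau\le\sigma_v+s_l\mid A_v\}$. We claim that

$$P\{\tau<\sigma_{vl}\mid A_{vl}\}\le q(v,l). \tag{11}$$

To see this, let $\tau'=\max(\tau,\sigma_v)$. On $A_{vl}\cap\{\tau<\sigma_{vl}\}$ two things happen. The event $A_v\cap\{\tau\le\sigma_v+s_l\}$, which belongs to $\mathcal F_{\tau'}$, occurs. Also, a small demand of size at least $b_l$ arrives in $(\tau',\tau'+s_l]$, which has conditional probability $\pi_l$ given $\mathcal F_{\tau'}$. Dividing by $P(A_v)\pi_l$ gives (11).

We now build a surge that speeds up whenever the reference system is too likely to interrupt it. Put

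$$\alpha_m=\frac{m}{4(m+1)},\qquad\gamma_m=\alpha_m-\alpha_{m-1}=\frac1{4m(m+1)}.$$

LEMMA 5. *There are levels $1\le l_1<\dots<l_M$ and words $v_0=\emptyset,v_1,\dots,v_M$, where $v_m$ is $v_{m-1}$ followed by copies of $l_m$, with at least one copy if $m<M$. Writing*

$$d_m=d(v_m)-d(v_{m-1}),\qquad\Theta_m=\sum_{j=1}^m\theta_{l_j}d_j,$$

*they have the following properties:*

(a) *$\sum_md_m\le4$, $\ P(A_{v_m})\ge e^{-32\Theta_m}$ for all $m$, and $l_m\le11\Theta_m$ for $1\le m<M$;*

(b) *$P\{|\tau-\sigma_{v_{m-1}}|\le512\cdot16^{-l_m}\mid A_{v_{m-1}}\}\ge\gamma_m$ for $1\le m\le M$;*

(c) $\exp(-32\Theta_M-10\theta_{l_M})\le2\eta$.

PROOF. Start with $v=\emptyset$, $l=1$ and $m=1$. Repeatedly carry out the first applicable instruction in the following list.

1. If $2^{-l}\le\eta$, stop.
2. If $q(v,l)>\alpha_m$, increase $l$ by one. If the old value of $l$ occurs in $v$, increase $m$ by one as well.
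3. If $d(v)>2$, stop.
4. Append $l$ to $v$.

The procedure ends, because $l$ is bounded and every $b_l$ is positive. Let $M$ and $l_M$ be the final values of $m$ and $l$. For $m<M$, let $l_m$ be the one level appended while the counter equals $m$. Let $v_m$ be the last word reached while the counter equals $m$. By (11), applied to the last letter appended,

$$P\{\tau<\sigma_{v_m}\mid A_{v_m}\}\le\alpha_m,\qquad0\le m\le M. \tag{12}$$

(a) Letters are appended only while $d(v)\le2$, and $b_l\le2$, so $\sum_md_m\le4$. The other statements follow from Lemma 4, since $d_m\ge b_{l_m}$ for $m<M$.

(b) If $l_m=1$, then $m=1$ and (8) applies. Otherwise write $l=l_m$ and $v=v_{m-1}$, and consider the step that increased the level from $l-1$ to $l$. The word at that step was $v$.

If $l-1$ does not occur in $v$, the counter was $m$, so $q(v,l-1)>\alpha_m$. By (12), given $A_v$, the time $\tau$ lies in $[\sigma_v,\sigma_v+s_{l-1}]$ with probability at least $\gamma_m$.

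If $l-1$ occurs in $v$, the counter was $m-1$, so $l-1=l_{m-1}$ and $q(v,l-1)>\alpha_{m-1}$. By (10) and (12), given $A_v$, the time $\tau$ lies in $[\sigma_{v_{m-2}},\sigma_v+s_{l-1}]$ with probability at least $\gamma_{m-1}\ge\gamma_m$. On $A_v$ we have $\sigma_v-\sigma_{v_{m-2}}\le4\cdot16^{1-l}$.

Since $s_{l-1}\le2\cdot16^{1-l}$, (b) follows in both cases.

(c) If the procedure stops at instruction 1, use (9). Otherwise write $v=v_M$ and $l=l_M$, so that $d(v)>2$ and $q(v,l)\le1/4$. The variable $Y(0)$ is independent of $A_v$. Hence, given $A_v$, with probability at least $1/2$ both $Y(0)\le1$ and $\tau>\sigma_v+s_l$. In that case $Y<-1$ throughout $[\sigma_v,\sigma_v+s_l]$, and this interval lies in $[0,1]$. By stationarity and (7),

$$\eta\ge E\int_0^11\{Y(t)<-1\}\,dt\ge\tfrac12P(A_v)s_l.$$

Now apply (a) and Lemma 4. ∎

The surge tells us where to put the control limits. Let $Z$ denote the total of the small demands since the last order, under the policy being constructed.

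THEOREM 2. *Let Assumptions 1–2 hold, and suppose that the item has small demands. There are periods $T=w_0>w_1>\dots>w_M$ and limits $0=c_0<c_1<\dots<c_M$ with the following properties. Start with $Z=0$, and order the item whenever $Z>c_m$ at a multiple of $w_m$. Further nonanticipating orders are allowed. Then:*

(a) *at all times, $EZ\le a$ and $pE(Z-233a)^+\le6\Gamma$;*

(b) *the item has a test with window $32T$, weight $1$ and quality $1/2$;*

(c) *for $1\le m\le M$, the item has a test with window $2^{10-m}w_m$, quality $\gamma_m$ and weight $\varepsilon_m$, where $2\varepsilon_m$ is at least the long-run expected fraction of the multiples of $w_m$ at which $Z>c_m$ before ordering.*

PROOF. We return to the normalized units. Part (b) is (8), with $\phi=1$.

Put $l_0=d_0=\Theta_0=\Theta_{-1}=0$ and $w_m=4^{-l_m}$. Let $\lambda_0=1/3$ and $\delta_0=2$. For $m\ge1$ let $\lambda_m=\theta_{l_m}$ and $\delta_m=2^{-l_m}$. By (9), the $\lambda_m$ increase with $m$. Moreover,

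$$w_m\psi(\lambda_m)\le\lambda_m\delta_m,\qquad0\le m\le M. \tag{13}$$

For $m\ge1$ this follows from the definition of $\theta_l$, and for $m=0$ from $e^{2/3}<2$. Define

$$c_0=0,\qquad c_{m+1}=c_m+\delta_m+55d_m,\qquad0\le m\le M.$$

The number $c_{M+1}$ is used only in the analysis. By Lemma 5(a), $c_{M+1}\le223$.

We show by induction on $m$ that, after the orders at any multiple $t$ of $w_m$,

$$P\{Z(t)>x\}\le\exp\{-55\Theta_{m-1}-\lambda_m(x-c_m)\}\qquad\text{for all real }x. \tag{14}$$

For $m=0$ we have $Z(t)=0$, and (14) holds. Suppose that it holds for $m$. Let $X$ be $Z(t)$ plus the small demand in $(t,t+w_m]$. The two summands are independent, and $Z\le X$ throughout $[t,t+w_m]$. Conditioning on the second summand and using (13) gives

$$P\{X>x\}\le\exp\{-55\Theta_{m-1}-\lambda_m(x-c_m-\delta_m)\}=\exp\{-55\Theta_m-\lambda_m(x-c_{m+1})\}. \tag{15}$$

Let $m<M$. After the orders at a multiple of $w_{m+1}$ in this interval, we have $Z\le\min(X,c_{m+1})$. For $x\ge c_{m+1}$, the left side of (14) with index $m+1$ is therefore zero. For $x<c_{m+1}$, the inequality follows from (15) and $\lambda_{m+1}\ge\lambda_m$. This completes the induction.

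(a) Since $Z=0$ after the orders at integer times, $EZ\le\mu\le1$. By (15) with $m=M$ and Lemma 5(c), for $y\ge0$,

$$P\{Z>233+y\}\le\exp\{-55\Theta_M-\lambda_M(10+y)\}\le2\eta e^{-y/3}.$$

Hence $E(Z-233)^+\le6\eta$. In the original units this is (a).

(c) Fix $m\ge1$, and consider one of the intervals $(t,t+w_{m-1}]$ above, with its variable $X$. If $Z>c_m$ at $j$ multiples of $w_m$ in this interval, then $X>jc_m$, because each such event is followed by an order. Sum (15), with index $m-1$, over $x=jc_m$ for $j\ge1$. Since $\lambda_{m-1}c_m\ge2/3$, the expected number of such multiples is at most $3e^{-55\Theta_{m-1}}$.

We have $m-1\le l_{m-1}\le11\Theta_{m-1}$, and so

$$2^{m-1}4^{l_{m-1}}\le8^{l_{m-1}}\le e^{23\Theta_{m-1}}.$$

Write $v=v_{m-1}$. The fraction in (c) is then at most

$$3\,\frac{w_m}{w_{m-1}}\,e^{-55\Theta_{m-1}}\le6\cdot2^{-m}w_m\,e^{-32\Theta_{m-1}}\le6\cdot2^{-m}w_mP(A_v). \tag{16}$$

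It remains to construct the test. Put $w=2^{10-m}w_m$. Since $1\le m\le l_m$, we have $w\le128$ and $w/4\ge512\cdot16^{-l_m}$.

Let $\phi$ be the proportion of points $u\in[-1,127]$ for which the demand process, with its time origin moved to $u$, satisfies both $A_v$ and $w/4<u+\sigma_v<3w/4$. On $A_v$ we have $0\le\sigma_v\le1/4$. Stationarity and Fubini's theorem therefore give

$$\varepsilon_m:=E\phi=P(A_v)\,w/256=4\cdot2^{-m}w_mP(A_v).$$

If the shifted reference system also satisfies $|\tau-\sigma_v|\le w/4$, then the item is ordered during $(0,w]$. Repeating the computation with this extra condition, and using Lemma 5(b), shows that the test has quality $\gamma_m$. By (16), the fraction in (c) is at most $2\varepsilon_m$. ∎

## 5. The decomposition theorem

THEOREM 3 (MAIN THEOREM). *There is an absolute constant $C$ such that, whenever Assumptions 1–2 hold:*

(a) *some separable power-of-two policy has average cost at most $Cg^*$;*

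(b) *some tariff satisfies* (1).

PROOF. Give item $i$ the cutoff $2a_i$. If it has small demands, give it the control limits of Theorem 2, with an infinite limit for every other period. Choose a period $\bar w$ that exceeds every $T_i$ and satisfies $f(N)/\bar w\le g^*$. To a large size $x$ assign the smaller of $\bar w$ and the period from Lemma 3. Only finitely many periods occur, and the process regenerates at the multiples of $\bar w$. The order times do not depend on the levels $S_i$.

(I) *Holding and backlogging costs.* Fix an item, and let $Z'$ be the total of its large demands since its last order. By Lemma 3(a), $pEZ'\le34\Gamma$ at all times. Let $y$ be the integer in (4). Since $H$ is subadditive, the level $S=y+s$ gives the cost rate

$$G(y+s-Z-Z')\le\Gamma+H(s-Z)+pZ'.$$

If $h\le p$, take $s=233a$. Then $ha=16\Gamma$, and Theorem 2(a) gives $EH(s-Z)\le233\cdot16\Gamma+6\Gamma$. If $p<h$, take $s=0$. Then $EH(-Z)\le pa=16\Gamma$. The same bounds hold when there are no small demands, since then $Z=0$.

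The average cost is linear in $S$ between consecutive integers, so some integer level does at least as well. Thus item $i$ incurs holding and backlogging costs of at most $C\Gamma_i$ per unit time.

(II) *Frequencies of calls.* Let $z_i(w)\in[0,1]$ be the long-run expected fraction of the multiples of $w$ at which item $i$ makes a $w$-call. We bound $\sum_wF(z(w))/w$. By Lemma 1(a), the different reasons for a call can be treated separately.

Calls under rule (iii) contribute at most $f(N)/\bar w\le g^*$. This accounts for all calls with period $\bar w$.

For the remaining calls under rule (ii), the frequency for a stream of rate $r$ and period $w$ is at most $\min(rw,1)$. This is twice the weight of the test in Lemma 3(b). These tests have disjoint streams, so by Theorem 1 the contribution is at most $C\kappa$.

Calls under rule (i) with period $T_i$ have frequency at most $1$. By Theorems 1 and 2(b), they contribute at most $C\kappa$.

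Finally, fix $m\ge1$. For every item that has an $m$th control limit, consider the calls caused by that limit and the test of Theorem 2(c). These tests belong to different items, so their streams are disjoint. For each of them the period of the calls is $2^{m-10}$ times the window. By Theorem 1, the contribution is at most $C2^{-m}\gamma_m^{-3}\kappa$.

Since $\sum_m2^{-m}\gamma_m^{-3}<\infty$, we conclude that

$$\sum_w\frac{F(z(w))}{w}\le g^*+C\kappa. \tag{17}$$

(III) *The tariff.* Put $K(w)=F(z(w))$, and let $k_i(w)$ be the numbers of Lemma 1(b) for the vector $z(w)$. Then (2) holds, and $\sum_iz_i(w)k_i(w)\le K(w)$. Each item can follow its part of our policy in its single-item model, paying $k_i(w)$ for each $w$-call. The fixed charges and the costs of these single-item policies add up to at most

$$2\sum_w\frac{F(z(w))}{w}+C\sum_i\Gamma_i\le Cg^*,$$

by (3) and (17). This sum bounds the value of the tariff, which proves (b). By (2) it also bounds the true cost of the policy, which proves (a). ∎

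Once the tariff is known, each item may replace the rule of §4 by any better policy for its own single-item model, and the bound is preserved.

These models differ from the one in [9] in two respects: the opportunities are periodic, and they are of many kinds. The last theorem shows that each change is needed.

THEOREM 4. *Let $B>0$.*

(a) *For every integer $r\ge1$ there is a model satisfying Assumptions 1–2, with unit demands, in which every tariff that gives each item a finite special price for at most $r$ periods has value greater than $Bg^*$.*

(b) *There is a model satisfying Assumptions 1–2, with unit demands and $f(A)=K$ for all $A\ne\emptyset$, in which*

$$K\mu+\sum_ig_i(\mu)>Bg^*\qquad\text{for all }\mu\ge0.$$

*Here $g_i(\mu)$ is the minimal average cost of item $i$ when its orders are free at the epochs of an independent Poisson process of rate $\mu$, and cost $K$ at all other times.*

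The two parts are proved in the appendices. Part (b) concerns the cost predicted by the Poisson models. It makes no claim about the cost of the best can-order policy.

Two questions remain. The constant obtained from our proof is very large, and its best value is unknown. Also, the construction starts from a nearly optimal policy, so it does not show that a good tariff can be found in polynomial time.

## Appendix 1

We prove Theorem 4(a). We may take $B$ to be an integer. Put $d=r+1$, $H=3dB$ and $S=3H+1$. Choose periods $1=t_0>t_1>\dots>t_d$ successively, each so small that

$$2Ht_j\le\frac1{2d},\qquad\frac{\rho_j}{2t_j}\ge3H.$$

Here $\rho_j$ is the probability that a Poisson variable with mean $t_{j-1}^2/2$ is at least $S$.

Put $K_j=1/(t_1\cdots t_j)$, $n_j=K_j/t_j$ and $n=n_d$. For each $j$, partition the items into *$j$-groups* of size $n_j$, the partitions being nested. Let $f(A)$ be the sum over $j$ of $K_j$ times the number of $j$-groups that meet $A$. Every item has unit demands at rate $1$, zero lead time, $h=1$ and $p=K_d/t_d^2$.

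*An upper bound for $g^*$.* Use the order-up-to level $d$. At multiples of $t_j$, order every item that has had at least $j$ demands since its last order. Order an item at once when this count reaches $d+1$. There is then no backlogging cost, and holding costs are at most $dn$ per unit time.

The count stays at $j$ for at most $t_j$ time units. By induction it therefore reaches $j+1$ at a rate of at most $t_1\cdots t_j=1/K_j$. At the multiples of $t_j$, the $j$-groups cost at most $K_jn/(n_jt_j)=n$ per unit time. At other times they are used only by items with a count of at least $j+1$, which adds at most $n$. Hence $g^*\le3dn$.

*A lower bound for the tariff.* Suppose that a tariff of the stated kind has value at most $Hn$. Call a $j$-group *favored* if it contains an item with $k_i(w)<K_j/2$ for some $w\le t_j^2$.

For a fixed $w$, apply (2) to a set containing one such item from each group concerned. This shows that $w$ accounts for at most $2K(w)/K_j$ favored groups. Since $\sum_{w\le t_j^2}K(w)\le t_j^2Hn$, the favored $j$-groups contain at most $2Ht_jn\le n/(2d)$ items. Thus at least $n/2$ items belong to no favored group.

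Take such an item. One of the $d$ intervals $(t_j^2,t_{j-1}^2]$ contains no period for which its price is finite. For this $j$ put $u=t_{j-1}^2\le1$. Every order strictly between two consecutive multiples of $u$ costs the item at least $K_j/2$.

If the item begins such an interval with a position of at least $S$, its expected holding cost during the interval is at least $(S-1)u=3Hu$. Otherwise, with probability $\rho_j$ it has at least $S$ demands in the first half of the interval. It must then either order or incur a backlogging cost of at least $pu/2\ge K_j/2$. Its expected cost is therefore at least $\rho_jK_j/2\ge3Hu$.

Hence $g_i\ge3H$ for at least half of the items, which is a contradiction. The value thus exceeds $Hn\ge Bg^*$. ∎

## Appendix 2

We prove Theorem 4(b). We may assume $B\ge1$. Put $H=4B$ and $b=8H$, and choose $n$ so large that

$$ne^{-H(b+2)}\ge4H(b+2).$$

Let $K=n$. Give every item unit demands at an integer rate $\lambda$, zero lead time, $h=1/\lambda$ and $p=n$.

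Consider the policy that orders all items up to $2\lambda$ at integer times. Its setup cost is $n$ per unit time, its holding cost is at most $2n$, and its backlogging cost tends to zero as $\lambda\to\infty$. Fix $\lambda$ so large that $g^*\le4n$, and that an item's demand during $b+1$ time units exceeds $b\lambda+1$ with probability at least $1/2$.

If $\mu>H$, then $K\mu>Hn\ge Bg^*$. Suppose that $\mu\le H$, and divide time into intervals of length $b+2$.

If an item begins an interval with a position of at least $b\lambda$, its expected holding cost during the interval is at least

$$\int_0^b(b-t)\,dt=b^2/2\ge2H(b+2).$$

Otherwise, with probability at least $\frac12e^{-H(b+2)}$, the interval contains no special opportunity and the demand in its first $b+1$ time units exceeds $b\lambda+1$. The item then pays at least $n$, either for an order or for backlog. Its expected cost is again at least $2H(b+2)$.

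Hence $\sum_ig_i(\mu)\ge2Hn>Bg^*$. ∎
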